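\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\hV}{\hat V}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\title{\bf Confidence Processes of Optimal Asymptotic Width for Inhomogeneous Poisson Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experimenter who watches streams of adverse events needs bounds on their cumulative rates that hold at all times and are as narrow as possible. Lindon and Kallus gave time-uniform bounds for inhomogeneous Poisson processes, with width of order $\sqrt{V\log V}$ when the observed count has variance $V$. The best known boundaries give width $2\sqrt{2V\log\log V}$, the limit that the law of the iterated logarithm imposes on intervals centered at the observed count. We show that this limit can be passed, and by how much. Our confidence process is valid for all intensities, lies inside that of Lindon and Kallus at every time and at the same level, and has asymptotic width at most $\min(R,2)\sqrt{2V\log\log V}$, where $R\geq1$ measures the distance from a reference path. In an A/B test with no effect, $R=1$ whatever the common intensity. The constant is minimax for every value of $R$, and no confidence process achieves a constant below $1$ at even a single intensity. These results hold for any number of arms, any linear target and any norm. We also give an integral test that decides when a fading effect can be detected with power one, and an $e$-process with the optimal growth rate against such effects.
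\end{abstract}

\section{Introduction}
Crashes, error reports and support calls arrive at random times, and a product change is often judged by how it alters their volume. The experiment is usually watched while it runs. A harmful change should be withdrawn early. A harmless one should be cleared early, which requires a narrow interval for its effect.

The difficulty is that arrival rates vary over time in an unknown way, and so may the effect. \citet{lk24} model the arms as independent Poisson processes with arbitrary intensities $\lambda^A,\lambda^B$. They construct sets that cover the cumulative rates $\Lambda^A(t)$, $\Lambda^B(t)$ and their difference at all times with probability at least $1-\alpha$. The width is of order $\sqrt{V\log V}$, where $V=V(t)$ is the variance of the observed count. Other known boundaries reduce it to $(2+o(1))\psi(V)$, with $\psi(v)=\sqrt{2v\log\log v}$. The count comes back to distance $(1+o(1))\psi(V)$ from its mean at arbitrarily late times, so the constant $2$ may appear final.

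In this paper we determine the optimal constant. It lies between $1$ and $2$, and it equals $1$ in every A/B test without an effect. The improvement needs no assumption on the intensities, and coverage remains nonasymptotic.

In section \ref{sec:upper} we center a confidence set halfway between the observed count and a reference path, such as zero effect. The error of this midpoint is a reflection of an observable process, and Gaussian concentration lets the observable process bound it at all times. This leads to our main result, theorem \ref{thm:main}: a confidence process contained in that of Lindon and Kallus whose width constant is at most $\min(R,2)$. In section \ref{sec:lower} we prove matching lower bounds for all confidence processes.

In section \ref{sec:testing} we turn to testing $\lambda^A=\lambda^B$. Lindon and Kallus prove power one when the intensities are bounded and their averages have different limits. We characterize the concave rates of separation at which power one is possible, some of which are smaller than the standard deviation of the data, and find the optimal growth rate of an $e$-process. Section \ref{sec:application} works out the consequences for clearing a harmless change.

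\subsection{Related Literature}
Confidence sequences go back to \citet{darling}. \citet{farrell} showed that an iterated logarithm is unavoidable in tests of power one, and \citet{rs} constructed mixture boundaries with the exact constant of the law of the iterated logarithm. \citet{howard20,howard21} developed such bounds for drifting means and for sub-Poisson and continuous-time martingales. Recently \citet{rmt} attained the constant $2$ with unknown variance, and noted that it is optimal for sequences centered at the sample mean. The closest work on our problem is \citet{lk24}, with its conference version for counting processes \citep{lk25}.

Shortening an interval at a chosen parameter value while keeping coverage everywhere is an idea of \citet{pratt}. Our midpoint is related in spirit to the geometric argument for shrinkage of \citet{stein}. The tools for the upper bound are the Gaussian isoperimetric inequality \citep{borell,st} and strong approximation \citep{kmt,kurtz}. The lower bounds hide perturbations in the intensity, as is usual for confidence bands \citep{gw}. The number of perturbations that can be hidden is given by the sparse detection boundary of \citet{ingster} and \citet{dj}, which we carry over to Poisson data by a Hellinger calculation like that of \citet{caiwu}.

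\citet{lm} test equality of intensities by betting on the arm of the next arrival, and we use the same reduction. \citet{ramdas} studies log-optimal two-sample betting for identically distributed streams, and \citet{dw} study the power of betting tests under general alternatives. Our integral test is of the type introduced by \citet{kakutani}. The integration by parts against a concave function in its proof also appears in boundary-crossing estimates \citep{bh}.

\section{Inhomogeneous Poisson Point Processes}
\label{sec:setup}
We observe independent Poisson counting processes $N^1,\dots,N^d$ on $\Rp$. Their intensities $\lambda=(\lambda^1,\dots,\lambda^d)$ are deterministic, nonnegative and locally integrable, and $\Lambda^i(t)=\int_0^t\lambda^i(s)ds$. Fix a finite-dimensional normed space $(\XX,\|\cdot\|)$ with dual unit ball $\mathcal B$, and nonzero vectors $a_1,\dots,a_d\in\XX$. The target and its estimate are
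\[
\Delta(t)=\sum_i a_i\Lambda^i(t),\qquad S(t)=\sum_i a_iN^i(t).
\]
The largest variance of $S(t)$ in any direction, and its estimate, are
\[
V(t)=\max_{f\in\mathcal B}\sum_i f(a_i)^2\Lambda^i(t),\qquad
\hV(t)=\max_{f\in\mathcal B}\sum_i f(a_i)^2N^i(t).
\]

\begin{example}
The three targets of \citet{lk24} are special cases. For one process, $a_1=1$ gives $\Delta=V=\Lambda$. For two, $(a_1,a_2)=(-1,1)$ gives $\Delta=\Lambda^B-\Lambda^A$ and $V=\Lambda^A+\Lambda^B$. The standard basis of the Euclidean plane gives $\Delta=(\Lambda^A,\Lambda^B)$ and $V=\max(\Lambda^A,\Lambda^B)$.
\end{example}

For $\alpha\in(0,1)$, a $1-\alpha$ \emph{confidence process} is a family of random closed sets $C(t)\subseteq\XX$, adapted to the observations, such that
\begin{equation}
\label{eq:coverage}
\PP_\lambda[\Delta(t)\in C(t)\ \ \forall t>0]\geq1-\alpha\qquad\text{for every }\lambda.
\end{equation}
Let $\mathcal I$ be the set of intensities for which $V(t)\to\infty$, and let $\psi(v)=\sqrt{2v\log\log(v\vee e^e)}$. For $\lambda\in\mathcal I$, the \emph{width constant} of $C$ is
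\[
w(C)=\limsup_{t\to\infty}\frac{\diam C(t)}{\psi(V(t))},\qquad \diam\emptyset=0.
\]

The construction of \citet{lk24}, written here for general $d$, is
\[
C_{\rm LK}(t)=\Big\{\sum_i a_iL^i:\ L\in\Rp^d,\ \prod_iM(N^i(t),L^i;\phi)\leq\alpha^{-1}\Big\},
\]
where $\phi>0$ is fixed and
\[
M(n,L;\phi)=\frac{\phi^\phi\,\Gamma(\phi+n)\,e^L}{(\phi+L)^{\phi+n}\,\Gamma(\phi)}.
\]
It is compact and convex. It satisfies \eqref{eq:coverage} because $M(t)=\prod_iM(N^i(t),\Lambda^i(t);\phi)$ is a nonnegative martingale with $M(0)=1$: each of the independent factors is a gamma mixture of likelihood ratios \citep[Theorem 3.2 and its proof]{lk24}.

A \emph{reference path} is a continuous function $D:\Rp\to\XX$ chosen before the experiment. For one process it could be a forecast of $\Lambda$. For a difference between arms the natural choice is $D=0$, which requires no knowledge of the traffic. For $\lambda\in\mathcal I$ we measure distance from the reference by
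\[
\delta(\lambda)=\limsup_{t\to\infty}\frac{\|\Delta(t)-D(t)\|}{\psi(V(t))},\qquad
R(\lambda)=\limsup_{t\to\infty}\frac{\|S(t)-D(t)\|}{\psi(V(t))}.
\]
By Kolmogorov's zero-one law, $R(\lambda)$ is almost surely a constant, possibly infinite. We write $\bar\Phi$ for the standard normal upper tail.

\section{Confidence Processes for the Intensity Measures}
\label{sec:upper}
Put $\mu=\Delta-D$, and suppose for a moment that the noise $S-\Delta$ is a Gaussian process $G$. Then
\[
S-D=\mu+G,\qquad \Delta-\frac{S+D}{2}=\frac{\mu-G}{2}.
\]
Since $\mu$ is deterministic, the observed process $\mu+G$ has the same law as the unobserved process $\mu-G$. Our first result says that as long as the former stays inside a boundary, the latter does too, up to a fixed number of standard deviations.

\begin{lemma}
\label{lem:reflection}
Let $G$ be a continuous centered Gaussian process in $\XX$ on $[t_0,\infty)$. Let $\mu$, $b$ and $V>0$ be continuous and deterministic, with $\Var f(G(t))\leq V(t)$ for all $f\in\mathcal B$. For $z>0$, with probability at least $1-2\bar\Phi(z)$ the following implication holds for all $t\geq t_0$:
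\[
\|\mu(s)+G(s)\|\leq b(s)\ \ \forall s\in[t_0,t]
\quad\Longrightarrow\quad
\|\mu(t)-G(t)\|\leq b(t)+2z\sqrt{V(t)}.
\]
\end{lemma}

To use this for Poisson data, fix $q\in(0,2]$, $z>0$ and $m\geq1$. Call a time $t$ \emph{active} if $\hV(t)\geq4m$ and
\[
\|S(s)-D(s)\|\leq q\,\psi(\hV(s))\qquad\text{for all }s\leq t\text{ with }\hV(s)\geq m.
\]
At active times define
\begin{equation}
\label{eq:ball}
C_{q,z,m}(t)=\left\{x\in\XX:\ \Big\|x-\frac{S(t)+D(t)}2\Big\|\leq\frac q2\,\psi(\hV(t))+\Big(z+\frac12\Big)\sqrt{2\hV(t)}\right\},
\end{equation}
and at other times let $C_{q,z,m}(t)=\XX$.

\begin{theorem}
\label{thm:reflection}
There is a function $\omega(m)\to0$, depending only on the norm and the vectors $a_i$, such that for every $\lambda$ and every reference path,
\[
\PP_\lambda[\Delta(t)\in C_{q,z,m}(t)\ \ \forall t>0]\geq1-2\bar\Phi(z)-\omega(m).
\]
\end{theorem}

The reference may be wrong by any amount, and in any pattern over time. Also, $z$ does not enter the leading term of the radius in \eqref{eq:ball}, so an arbitrarily small error budget is enough. The next lemma finds such a budget in the overshoot of $M$. It shows in particular that the crossing probability stated as $\alpha$ in equation (8) of \citet{lk24} is strictly smaller.

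\begin{lemma}
\label{lem:slack}
There is $\kappa=\kappa(\alpha,\phi,d)>0$ such that $\PP_\lambda[\exists t:M(t)>\alpha^{-1}]\leq\alpha-\kappa$ for every $\lambda$.
\end{lemma}

We spend $\kappa$ on a sequence of balls \eqref{eq:ball} and a sequence of classical iterated-logarithm balls, and intersect them with $C_{\rm LK}$.

\begin{theorem}[Main theorem]
\label{thm:main}
For any $\alpha\in(0,1)$, $\phi>0$ and reference path $D$, there is a convex $1-\alpha$ confidence process $C^\star$ such that $C^\star(t)\subseteq C_{\rm LK}(t)$ for all $t$ and all data, and for every $\lambda\in\mathcal I$,
\begin{equation}
\label{eq:main}
w(C^\star)\leq\min\{R(\lambda),2\}\leq\min\{1+\delta(\lambda),2\}\qquad\text{almost surely}.
\end{equation}
In particular, $w(C^\star)\leq1$ whenever $\|\Delta-D\|=o(\sqrt{V\log\log V})$.
\end{theorem}

The procedure is not told $R$ or $\delta$, and only finitely many balls constrain it at any time. The budget $\kappa$ can also be divided among countably many targets and references. Thus the simultaneous intervals of Lindon and Kallus for $\Lambda^A$, $\Lambda^B$ and $\Lambda^B-\Lambda^A$ can all be narrowed together, at the same joint level.

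\section{Lower Bounds for Confidence Processes}
\label{sec:lower}
The following bounds assume nothing about a procedure beyond \eqref{eq:coverage}. They hold with probability $1-\alpha$ because nothing constrains a confidence process once it has missed its target.

\begin{theorem}
\label{thm:lower}
Let $C$ be any $1-\alpha$ confidence process.
\begin{enumerate}[(a)]
\item For every $\lambda\in\mathcal I$, $\PP_\lambda[w(C)\geq1]\geq1-\alpha$.
\end{enumerate}
Suppose further that $D$ is the target $\Delta$ of some $\lambda_0\in\mathcal I$.
\begin{enumerate}[(a)]
\setcounter{enumi}{1}
\item For every $\rho\in[1,2]$ there is $\lambda\in\mathcal I$ with $R(\lambda)\leq\rho$, $\delta(\lambda)\leq\rho/2$ and $\PP_\lambda[w(C)\geq\rho]\geq1-\alpha$.
\item For every $\delta_0\in[0,\frac12]$ there is $\lambda\in\mathcal I$ with $\delta(\lambda)\leq\delta_0$ and $\PP_\lambda[w(C)\geq1+\delta_0]\geq1-\alpha$.
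\end{enumerate}
\end{theorem}

Part (a) applies even to a procedure designed for the true intensity. Together with \eqref{eq:main} it gives $1\leq R\leq1+\delta$.

For a class $\mathcal J\subseteq\mathcal I$, let $w^*(\mathcal J)$ be the infimum of the numbers $x$ for which some $1-\alpha$ confidence process has $w(C)\leq x$ almost surely at every $\lambda\in\mathcal J$. Theorems \ref{thm:main} and \ref{thm:lower} combine as follows.

\begin{corollary}
\label{cor:minimax}
Let $D$ be the target of some $\lambda_0\in\mathcal I$. Then $w^*(\{\lambda_0\})=1$, and
\begin{align*}
w^*(\{R\leq\rho\})&=\min(\rho,2)&&\text{for all }\rho\in[1,\infty],\\
w^*(\{\delta\leq\delta_0\})&=\min(1+\delta_0,2)&&\text{for all }\delta_0\in[0,\tfrac12]\cup[1,\infty].
\end{align*}
The single process $C^\star$ attains all of these values.
\end{corollary}

For $\frac12<\delta_0<1$ the two theorems place $w^*(\{\delta\leq\delta_0\})$ between $\max(\frac32,2\delta_0)$ and $1+\delta_0$. We do not determine it in that range.

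\section{$e$-processes for hypothesis testing}
\label{sec:testing}
Now let $\Delta=\Lambda^B-\Lambda^A$ and $V=\Lambda^A+\Lambda^B$, and consider $H_0:\lambda^A=\lambda^B$. An $e$-process is a nonnegative, adapted, right-continuous process whose expectation at any bounded stopping time is at most $1$ under $H_0$. For bounded intensities with convergent averages, \citet[Theorem 5.2]{lk24} compute $\lim t^{-1}\log E_{\rm LK}(t)$ for
\[
E_{\rm LK}(t)=\inf_{L\geq0}M(N^A(t),L;\phi)M(N^B(t),L;\phi).
\]
The limit is zero when the effect fades, that is, when $\Delta(t)=o(t)$. We treat this case.

Let $g(v)=\int_0^vg'(u)du$, where $g':\Rp\to[0,\frac12]$ decreases to zero and $g\not\equiv0$. Define
\[
I(v)=\int_0^vg'(u)^2du,\qquad \theta(\lambda)=\liminf_{t\to\infty}\frac{|\Delta(t)|}{g(V(t))}\quad(\lambda\in\mathcal I).
\]
Let $N=N^A+N^B$, and let $\varepsilon_n$ be $+1$ or $-1$ according as the $n$th arrival belongs to $B$ or $A$. Put $g_n=g(n)-g(n-1)$, let $u_1,u_2,\dots$ enumerate the rationals, and write $[x]$ for $x$ clipped to $[-\frac12,\frac12]$. Set
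\begin{equation}
\label{eq:eprocess}
E_g(t)=\sum_{j\geq1}2^{-j}\prod_{n\leq N(t)}\big(1+[u_jg_n]\,\varepsilon_n\big).
\end{equation}

\begin{theorem}
\label{thm:testing}
A level-$\alpha$ sequential test of $H_0$ with power one against every $\lambda\in\mathcal I$ with $\theta(\lambda)>0$ exists if and only if $I(\infty)=\infty$. In that case $E_g$ is an $e$-process, and for every such $\lambda$,
\begin{equation}
\label{eq:growth}
\liminf_{t\to\infty}\frac{\log E_g(t)}{I(V(t))}\geq\frac{\theta(\lambda)^2}{2}\qquad\text{almost surely}.
\end{equation}
This rate is optimal: for each $\theta\in(0,\infty)$ there is $\lambda\in\mathcal I$ with $\theta(\lambda)=\theta$ at which every $e$-process $E$ satisfies $\limsup_t\log E(t)/I(V(t))\leq\theta^2/2$ almost surely.
\end{theorem}

For example, a separation of order $\sqrt V/(\log V)^p$ can be detected with power one exactly when $p\leq\frac12$.

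\subsection{Comparisons to Other Methods}
\subsubsection{\citet{lk24}}
Stirling's formula gives $\log M(n,n;\phi)=-\frac12\log n+O(1)$. Expanding in $L$ shows that $C_{\rm LK}(t)$ has diameter of order $\sqrt{V\log V}$, so $w(C_{\rm LK})=\infty$. The ratio of the diameters of $C^\star(t)$ and $C_{\rm LK}(t)$ is never above one, and tends to zero for every $\lambda\in\mathcal I$.

Their test can be improved in the same way. Under $H_0$ we have $E_{\rm LK}\leq M$. By lemma \ref{lem:slack}, rejecting when $E_{\rm LK}>\alpha^{-1}$ or $E_g>\kappa^{-1}$ has level $\alpha$. This test never stops later than theirs and has the power stated in theorem \ref{thm:testing}. The $e$-process $(E_{\rm LK}+E_g)/2$ grows at least as fast as each of its terms.

\subsubsection{\citet{rs} and \citet{howard21}}
These methods bound the noise $S-\Delta$ and invert the bound. At best they give the radius $(1+o(1))\psi(V)$ around $S$, so $w=2$. Indeed, any set symmetric about $S(t)$ that covers $\Delta(t)$ has diameter at least $2\|S(t)-\Delta(t)\|$, and $\limsup\|S-\Delta\|/\psi(V)=1$. Theorem \ref{thm:main} matches this constant at every intensity and is strictly better whenever $R<2$.

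Martingale methods do have one advantage: they allow the intensities to react to past arrivals. Our proof uses the Poisson model, and we make no claim for self-exciting processes. Our guarantees extend to Cox processes by conditioning on the random intensities.

\section{Application: Clearing a Harmless Change}
\label{sec:application}
Take $\Delta=\Lambda^B-\Lambda^A$ and $D=0$. The set \eqref{eq:ball} is the interval
\[
\frac{N^B(t)-N^A(t)}2\pm\left\{\frac q2\,\psi(N(t))+\Big(z+\frac12\Big)\sqrt{2N(t)}\right\}.
\]
Suppose that the change has no effect and that $V(t)/t\to\bar v\in(0,\infty)$. The traffic may otherwise vary arbitrarily. By \eqref{eq:main}, almost surely as $\epsilon\to0$, the interval $C^\star(t)/t$ for the average effect has width below $\epsilon$ at all times after
\[
(2+o(1))\,\bar v\,\epsilon^{-2}\log\log(1/\epsilon).
\]
An interval of width $(2+o(1))\psi(V)$ needs asymptotically four times as long, and $C_{\rm LK}$ needs time of order $\epsilon^{-2}\log(1/\epsilon)$. The same gain holds for many arms, with $\Delta$ the vector of all pairwise differences in the maximum norm.

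These gains are asymptotic. At realistic counts the two terms of the radius are comparable, and we have not evaluated $\omega$ numerically. The finite-time guarantees are coverage and containment in $C_{\rm LK}$.

\section{Conclusion}
The law of the iterated logarithm fixes the size of the noise, but a confidence process need not be twice that size. For inhomogeneous Poisson processes the minimax width constant is $\min(R,2)$, and the best constant at any single intensity is $1$. One procedure attains these values for any given linear target and norm, while staying inside the sets of Lindon and Kallus. For testing equality, power one is possible at a concave sublinear separation $g$ exactly when $\int g'^2$ diverges. Good finite-sample constants for the reflected intervals remain to be found.

\appendix
\section{Proofs}
Constants may depend on the norm and on $a_1,\dots,a_d$.

\subsection{Useful lemmas}
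\begin{lemma}[Gaussian concentration; \citealp{borell,st}]
\label{lem:borell}
Let $(Y_j)$ be countably many jointly Gaussian centered variables with variances at most $1$. Let $c_j$ be constants such that $Z=\sup_j(c_j+Y_j)$ is almost surely finite, and let $z>0$. If $\PP[Z\leq x]\geq\frac12$, then $\PP[Z\geq x+z]\leq\bar\Phi(z)$. If $\PP[Z\geq x]\geq\frac12$, then $\PP[Z\leq x-z]\leq\bar\Phi(z)$.
\end{lemma}

\begin{lemma}[Coupling]
\label{lem:coupling}
There is a function $\omega(m)\to0$, not depending on $\lambda$, with the following property. The observations can be realized together with $G(t)=\sum_ia_iW^i(\Lambda^i(t))$, where the $W^i$ are independent standard Brownian motions, so that on an event $\Omega_m$ of probability $1-\omega(m)$,
\begin{equation}
\label{eq:coupling}
\|S-\Delta-G\|\leq\tfrac14\sqrt V,\qquad \tfrac12V\leq\hV\leq2V,\qquad|\psi(\hV)-\psi(V)|\leq\tfrac18\sqrt V
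\end{equation}
at all times when $\max(V,\hV)\geq m$. In particular, for $\lambda\in\mathcal I$, \eqref{eq:coupling} almost surely holds for all large $t$.
\end{lemma}
\begin{proof}
A unit-rate Poisson process $\Pi$ and a standard Brownian motion $W$ can be constructed so that $\sup_{u\geq0}|\Pi(u)-u-W(u)|/\log(2\vee u)<\infty$ almost surely (\citealp{kmt}; \citealp[Lemma 3.1]{kurtz}). Take $d$ independent copies and set $N^i=\Pi^i\circ\Lambda^i$. With $A=\max_i\|a_i\|^{-2}$ we have $\Lambda^i\leq AV$. Define
\[
e_1(v)=\sum_i\|a_i\|\sup_{u\leq Av}|\Pi^i(u)-u-W^i(u)|,\qquad e_2(v)=\sum_i\|a_i\|^2\sup_{u\leq Av}|\Pi^i(u)-u|.
\]
Then $\|S-\Delta-G\|\leq e_1(V)$ and $|\hV-V|\leq e_2(V)$. For $m\geq m_0$, where $m_0$ is a large constant, let
\[
\Omega_m=\{e_1(v)\leq\tfrac14\sqrt v\text{ and }e_2(v)\leq v^{3/4}\text{ for all }v\geq m/2\},
\]
and let $\Omega_m=\emptyset$ for $m<m_0$. These events do not involve $\lambda$. Their probabilities tend to one, because almost surely $e_1(v)=O(\log v)$ and $e_2(v)=o(v^{3/4})$.

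On $\Omega_m$, if $V<m/2$ then $\hV<m/2+(m/2)^{3/4}\leq m$. So $\max(V,\hV)\geq m$ implies $V\geq m/2$. This gives the first bound in \eqref{eq:coupling}, and $|\hV-V|\leq V^{3/4}$. The other two bounds follow for large $m_0$, since $\psi'(v)=O(\sqrt{\log\log v/v})$.
\end{proof}

The next lemma is the usual upper half of the law of the iterated logarithm, in the uniform form that we need.

\begin{lemma}
\label{lem:lil}
For each $\epsilon>0$ there is $K_\epsilon$ such that, for all $\lambda$ and all $v,y>0$,
\begin{equation}
\label{eq:maximal}
\PP\big[\exists t:\ v\leq V(t)\leq ev,\ \|G(t)\|>(1+\epsilon)y\sqrt{V(t)}\big]\leq K_\epsilon e^{-y^2/2}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:lil}
\lim_{m\to\infty}\sup_\lambda\PP_\lambda\big[\exists t:\ \hV(t)\geq m,\ \|S(t)-\Delta(t)\|>(1+\epsilon)\psi(\hV(t))\big]=0.
\end{equation}
Hence $\limsup_t\|S-\Delta\|/\psi(V)\leq1$ almost surely for $\lambda\in\mathcal I$.
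\end{lemma}
\begin{proof}
Let $\zeta^{3/2}=1+\epsilon$, and choose a finite $F\subset\mathcal B$ with $\|x\|\leq\zeta\max_{f\in F}f(x)$ for all $x$. Cover $[v,ev]$ by $\lceil1/\log\zeta\rceil$ intervals $[u,\zeta u]$. The event in \eqref{eq:maximal} implies $f(G(t))>y\sqrt{\zeta u}$ and $V(t)\leq\zeta u$ for some $t$, some $f\in F$ and one of these $u$. Each $f(G)$ is a Brownian motion run by a deterministic clock that is at most $V$. So each pair $(f,u)$ contributes probability at most $e^{-y^2/2}$.

For \eqref{eq:lil}, choose $\epsilon'>0$ with $(1+\epsilon')^2<1+\epsilon$. Apply \eqref{eq:maximal} with $\epsilon'$, $v=e^j$ and $y=(1+\epsilon')\sqrt{2\log j}$, and sum over $j\geq\lfloor\log(m/2)\rfloor$. With probability tending to one uniformly in $\lambda$, $\|G\|\leq(1+\epsilon')^2\psi(V)$ whenever $V\geq m/2$. Now use \eqref{eq:coupling} and $\sqrt v=o(\psi(v))$.
\end{proof}

\subsection{Proofs for section \ref{sec:upper}}
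\subsubsection{Proof of Lemma \ref{lem:reflection}}
\begin{proof}
Define
\[
Z_\pm(t)=\sup_{t_0\leq s\leq t}\frac{\|\mu(s)\pm G(s)\|-b(s)}{\sqrt{V(s)}}.
\]
Both processes are nondecreasing, and they have the same law. Writing the norm as a supremum over $\mathcal B$ and using continuity, we see that lemma \ref{lem:borell} applies to each $Z_\pm(t)$. If the implication fails at $t$, then $Z_+(t)\leq0$ and $Z_-(t)>2z$.

Consider the deterministic set $T=\{t\geq t_0:\PP[Z_+(t)\leq z]\geq\frac12\}$. For $t\in T$ we also have $\PP[Z_-(t)\leq z]\geq\frac12$, so $\PP[Z_-(t)>2z]\leq\bar\Phi(z)$. These events increase with $t$, so their union over $T$ is a monotone union along a sequence. Hence
\[
\PP[\exists t\in T:\ Z_-(t)>2z]\leq\bar\Phi(z).
\]
For $t\notin T$ we have $\PP[Z_+(t)\geq z]\geq\frac12$, so $\PP[Z_+(t)\leq0]\leq\bar\Phi(z)$. These events decrease with $t$, and in the same way
\[
\PP[\exists t\in[t_0,\infty)\setminus T:\ Z_+(t)\leq0]\leq\bar\Phi(z).
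\]
Any failure of the implication lies in one of the two displayed events.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:reflection}}
\begin{proof}
Use the coupling of lemma \ref{lem:coupling}, and let $t_0=\inf\{t:V(t)\geq2m\}$. On $\Omega_m$, every active time $t$ has $V(t)\geq\hV(t)/2\geq2m$, so $t\geq t_0$. We may therefore assume $t_0<\infty$. Apply lemma \ref{lem:reflection} with $\mu=\Delta-D$ and $b=q\psi(V)+\frac12\sqrt V$, and work on the intersection of its event with $\Omega_m$.

Let $t$ be active. For $s\in[t_0,t]$ we have $\hV(s)\geq V(s)/2\geq m$. Since $q\leq2$, at each such $s$,
\[
\|\mu+G\|\leq\|S-D\|+\tfrac14\sqrt V\leq q\psi(\hV)+\tfrac14\sqrt V\leq b.
\]
Now $2\Delta-S-D=\mu-(S-\Delta)$. So at time $t$,
\begin{align*}
\|2\Delta-S-D\|&\leq\|\mu-G\|+\tfrac14\sqrt V\leq q\psi(V)+(2z+\tfrac34)\sqrt V\\
&\leq q\psi(\hV)+(2z+1)\sqrt V\leq q\psi(\hV)+(2z+1)\sqrt{2\hV}.
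\end{align*}
Dividing by two gives $\Delta(t)\in C_{q,z,m}(t)$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:slack}}
\begin{proof}
It suffices to bound the probability of crossing before an arbitrary finite time. By changing the intensities after that time, we may assume $\sum_i\Lambda^i(t)\to\infty$. Put $\beta_k=\prod_{j=0}^{k-1}(1+j/\phi)$, and let $n$ be the least integer with $\beta_n>\alpha^{-1}$. For $0\leq k\leq n$ and $L\to0$,
\[
\log M(k,L;\phi)=\log\beta_k-kL/\phi+O(L^2).
\]
Given $\eta>0$, choose $t_1$ with $\sum_i\Lambda^i(t_1)=\eta$, and an arm $i$ with $\Lambda^i(t_1)\geq\eta/d$. Let $F$ be the event that there are exactly $n$ arrivals in $[0,t_1]$, all in arm $i$ and all at times when $\Lambda^i\geq\eta/(2d)$. Then $\PP[F]\geq p:=e^{-\eta}(\eta/2d)^n/n!$.

On $F$ we have $\log M(t)=O(\eta^2)$ before the first arrival. When $k$ arrivals have occurred, with $1\leq k<n$, we have $\log M(t)\leq\log\beta_k-\eta/(2d\phi)+O(\eta^2)$. At the $n$th arrival, $\log M(t)=\log\beta_n+O(\eta)$. Let $\tau=\inf\{t:M(t)>\alpha^{-1}\}$. For a small $\eta$ depending only on $(\alpha,\phi,d)$, it follows that on $F$ the time $\tau$ is the $n$th arrival, and $M(\tau)\geq(\beta_n+\alpha^{-1})/2$. Optional stopping gives
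\[
1\geq\EE[M(\tau);\tau<\infty]\geq\alpha^{-1}\PP[\tau<\infty]+p(\beta_n-\alpha^{-1})/2.
\]
Take $\kappa=p(\alpha\beta_n-1)/2$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $q_1,q_2,\dots$ list the rationals in $(0,2]$, each infinitely often. Let $U_j(t)$ be the closed ball of radius $(1+1/j)\psi(\hV(t))$ around $S(t)$ when $\hV(t)\geq m_j$, and $\XX$ otherwise. By theorem \ref{thm:reflection} and \eqref{eq:lil}, we can choose $z_j$ and $m_j\uparrow\infty$, independently of $\lambda$, so that each of $C_{q_j,z_j,m_j}$ and $U_j$ ever misses $\Delta$ with probability at most $\kappa2^{-j-1}$. Set
\[
C^\star(t)=C_{\rm LK}(t)\cap\bigcap_{j\geq1}\big(C_{q_j,z_j,m_j}(t)\cap U_j(t)\big).
\]
This set is closed and convex. By lemma \ref{lem:slack}, its total error probability is at most $(\alpha-\kappa)+\kappa=\alpha$.

Let $\lambda\in\mathcal I$. Almost surely $\psi(\hV)/\psi(V)\to1$, so the balls $U_j$ give $w(C^\star)\leq2$. If $R(\lambda)<2$, take a rational $q\in(R(\lambda),2]$. Almost surely, $\|S-D\|\leq q\psi(\hV)$ whenever $\hV$ exceeds some finite random level. There is a $j$ with $q_j=q$ and $m_j$ above this level. For that $j$ all large times are active, and \eqref{eq:ball} gives $w(C^\star)\leq q$. Let $q\downarrow R(\lambda)$. Finally, $R\leq1+\delta$ by lemma \ref{lem:lil} and the triangle inequality.
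\end{proof}

\subsection{Proofs for section \ref{sec:lower}}
\subsubsection{A family of perturbations}
Fix $\lambda_0\in\mathcal I$, with cumulative rates $\Lambda_0^i$, target $D$, variance $V$ and law $\PP_0$. Choose $t_k$ with $V(t_k)=k!$. Let $J_k=(t_{k-1},t_k]$, let $n_{ki}$ be the count of arm $i$ in $J_k$, and let $\ell_{ki}$ be its mean under $\PP_0$. Let $f_k\in\mathcal B$ attain
\[
v_k=\max_{f\in\mathcal B}\sum_if(a_i)^2\ell_{ki},
\]
so that $k!-(k-1)!\leq v_k\leq k!$. Put $x_{ki}=f_k(a_i)$, $r_k=\sqrt{2\log k}$ and $h_k=r_k/\sqrt{v_k}$. Fix $k_0\geq2$ with $|h_kx_{ki}|\leq\frac12$ for all $i$ and all $k\geq k_0$. Given \emph{labels} $\xi_k\in[-1,1]$ for $k\geq k_0$, define
\[
\lambda_\xi^i=(1+\xi_kh_kx_{ki})\lambda_0^i\quad\text{on }J_k,
\]
and leave $\lambda_0$ unchanged before $J_{k_0}$. Let $\Delta_\xi$ and $V_\xi$ be the corresponding target and variance. Since $h_k\to0$, we have $V_\xi/V\to1$. So $\lambda_\xi\in\mathcal I$, and $w(C)$ is the same function of the data for every $\xi$.

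Block $k$ shifts the target by $\xi_kh_k\sum_ia_ix_{ki}\ell_{ki}$, and $f_k$ maps this vector to $\xi_kr_k\sqrt{v_k}$. By Cauchy--Schwarz, the part of this shift accumulated by time $t$ has norm at most $|\xi_k|h_k\min(V(t),v_k)$. Also $\sum_{j<k}r_j\sqrt{v_j}=o(r_k\sqrt{v_k})$, and $\psi(V(t))\sim r_k\sqrt{V(t)}$ uniformly on $J_k$. Hence, uniformly in $\xi$,
\begin{equation}
\label{eq:shift}
f_k\big(\Delta_\xi(t_k)-D(t_k)\big)=(\xi_k+o(1))\,\psi(k!),
\end{equation}
and, uniformly in $\xi$ and $t\in J_k$,
\begin{equation}
\label{eq:size}
\frac{\|\Delta_\xi(t)-D(t)\|}{\psi(V(t))}\leq|\xi_{k-1}|\sqrt{\frac{(k-1)!}{V(t)}}+|\xi_k|\sqrt{\frac{V(t)}{k!}}+o(1)\leq\max(|\xi_{k-1}|,|\xi_k|)+o(1).
\end{equation}
The last step uses $x+y\leq1+xy$ for $x,y\in[0,1]$.

Let $P_{k,c}$ be the law of the data in $J_k$ when $\xi_k=c$. Its density with respect to $P_{k,0}$ is
\[
\mathcal L_{k,c}=\prod_i(1+ch_kx_{ki})^{n_{ki}}e^{-ch_kx_{ki}\ell_{ki}}.
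\]
Define
\[
Z_k=v_k^{-1/2}\sum_ix_{ki}(n_{ki}-\ell_{ki}),\qquad A_k=\Big\{\Big|\sum_ix_{ki}^2n_{ki}-v_k\Big|\leq v_k^{3/4}\Big\}.
\]
Taylor expansion gives, uniformly on $A_k$,
\begin{equation}
\label{eq:lan}
\log\mathcal L_{k,c}=cr_kZ_k-\tfrac12c^2r_k^2+o(1).
\end{equation}
Chebyshev's inequality gives $\PP_0[A_k^c]=O(v_k^{-1/2})$. Split each Poisson count into $\lceil v_k\rceil$ independent and identically distributed parts. Since $\ell_{ki}=O(v_k)$, the Berry--Esseen theorem shows that the distribution function of $Z_k$ under $\PP_0$ is within $O(v_k^{-1/2})$ of the standard normal one. Both errors are smaller than any power of $1/k$.

\begin{lemma}
\label{lem:two}
Let the labels be independent with values in a finite set, and write $p_k(c)$ for the probability that $\xi_k=c$. Let $\QQ$ be the resulting law. Suppose that two labels $c_1,c_2$ and a real number $y$ satisfy
\[
\liminf_k\,k^{1-(c_j-y)^2}p_k(c_j)>0,\qquad j=1,2.
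\]
Then every $1-\alpha$ confidence process has $\QQ[w(C)<|c_1-c_2|]\leq\alpha$.
\end{lemma}
\begin{proof}
The pairs (label, data) of different blocks are independent. So given the entire data path the labels are independent, with probabilities $\pi_k(c)=p_k(c)\mathcal L_{k,c}/\sum_{c'}p_k(c')\mathcal L_{k,c'}$. The variables $\underline\pi_k=\min_j\pi_k(c_j)$ are independent under $\QQ$, and
\[
\EE_\QQ\,\underline\pi_k=\EE_0\min_jp_k(c_j)\mathcal L_{k,c_j}.
\]
For large $k$, the event $A_k\cap\{|Z_k-yr_k|\leq1/r_k\}$ has $\PP_0$-probability at least a positive constant times $k^{-y^2}/r_k$. On it, by \eqref{eq:lan}, $\mathcal L_{k,c_j}$ is of order $k^{2c_jy-c_j^2}$, so both terms in the minimum are at least a positive constant times $k^{y^2-1}$. Thus $\EE_\QQ\underline\pi_k$ is at least a positive constant times $1/(kr_k)$, which is not summable. Since the $\underline\pi_k$ are independent and lie in $[0,1]$, $\sum_k\underline\pi_k=\infty$ almost surely.

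Let $\eta_k\to0$ be a deterministic bound on the error term in \eqref{eq:shift}. Fix a data path with $w(C)<|c_1-c_2|$ and $\sum_k\underline\pi_k=\infty$. For all large $k$, the set
\[
\{f_k(x-D(t_k))/\psi(k!):\ x\in C(t_k)\}
\]
has diameter less than $|c_1-c_2|-2\eta_k$. It is therefore at distance more than $\eta_k$ from one of $c_1,c_2$. Call that label $\hat c_k$; it is determined by the data. By \eqref{eq:shift}, $\xi_k=\hat c_k$ forces $\Delta_\xi(t_k)\notin C(t_k)$. Given the data, the events $\{\xi_k=\hat c_k\}$ are independent and have probabilities at least $\underline\pi_k$. So almost surely one of them occurs, and coverage fails. By \eqref{eq:coverage}, coverage fails with $\QQ$-probability at most $\alpha$.
\end{proof}

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H^2$ is jointly convex, that it is subadditive over products, and that total variation distance is at most $H$. The Ingster--Donoho--Jin boundary enters through
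\[
\gamma(c)=\begin{cases}\frac12-c^2,&0<c\leq\frac12,\\(1-c)^2,&\frac12\leq c<1.\end{cases}
\]

\begin{lemma}
\label{lem:hide}
Let $c_0$ and $c_0+c$ lie in $[-1,1]$, with $0<|c|<1$. If $\nu<\gamma(|c|)$ and $\epsilon_k=k^{\nu-1}$, then
\[
\sum_kH^2\big(P_{k,c_0},\ (1-\epsilon_k)P_{k,c_0}+\epsilon_kP_{k,c_0+c}\big)<\infty.
\]
\end{lemma}
\begin{proof}
Let $s=\min(2,1/|c|)$ and $\mathcal L=dP_{k,c_0+c}/dP_{k,c_0}$, and take expectations under $P_{k,c_0}$. For $x\geq-1$ we have $(\sqrt{1+x}-1)^2\leq\min(x^2,|x|)\leq|x|^s$. So the $k$th term is at most $\epsilon_k^s(1+\EE\mathcal L^s)$. With $u_i=ch_kx_{ki}/(1+c_0h_kx_{ki})$, the Poisson generating function gives
\[
\log\EE\mathcal L^s=\sum_i\ell_{ki}(1+c_0h_kx_{ki})\{(1+u_i)^s-1-su_i\}=s(s-1)c^2\log k+o(1).
\]
The $k$th term is thus $O(k^{s(\nu-1)+s(s-1)c^2})$. This is summable when $\nu<1-1/s-(s-1)c^2$, and the right side equals $\gamma(|c|)$.
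\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
For (a) and (b) we use the following labels, with $c\in(0,1]$ and $k_1\geq k_0$. For $k\geq k_1$, let $\xi_k$ equal each of $c$ and $-c$ with probability $\frac12k^{c^2-1}$, and $0$ otherwise. For $k<k_1$, let $\xi_k=0$. Lemma \ref{lem:two} with $y=0$ gives
\begin{equation}
\label{eq:bayes}
\QQ[w(C)<2c]\leq\alpha.
\end{equation}

(a) Take the given intensity as $\lambda_0$, and let $c<\frac12$. Then $c^2<\gamma(c)$. By lemma \ref{lem:hide} with $c_0=0$, and by convexity and subadditivity of $H^2$, the law of the data under $\QQ$ converges to $\PP_0$ in total variation as $k_1\to\infty$. Hence $\PP_0[w(C)<2c]\leq\alpha$. Let $c\uparrow\frac12$.

(b) Take $c=\rho/2$ and $k_1=k_0$. By \eqref{eq:size}, $\delta(\lambda_\xi)\leq c$. We claim that $R(\lambda_\xi)\leq\rho$ for almost every $\xi$. Let $\mathcal K$ be the set of $k>k_0$ with $\xi_{k-1}\neq0$ or $\xi_k\neq0$. A given $k$ belongs to $\mathcal K$ with probability $O(k^{c^2-1})$. So for almost every $\xi$,
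\[
\sum_{k\in\mathcal K}k^{-(c+\epsilon)^2}\log k<\infty\qquad\text{for all }\epsilon>0.
\]
Fix such a $\xi$. On $J_k$, $\log V_\xi$ ranges over an interval of length $O(\log k)$. Apply \eqref{eq:maximal} to $\lambda_\xi$ with $y=(c+\epsilon)r_k$, then the Borel--Cantelli lemma and lemma \ref{lem:coupling}, and let $\epsilon\downarrow0$. Almost surely $\|S-\Delta_\xi\|\leq(c+o(1))\psi(V)$ on the blocks in $\mathcal K$. By \eqref{eq:size}, $\|S-D\|\leq(2c+o(1))\psi(V)$ there. On the other blocks, \eqref{eq:size} and lemma \ref{lem:lil} give $\|S-D\|\leq(1+o(1))\psi(V)$. This proves the claim.

The left side of \eqref{eq:bayes} is the average over $\xi$ of $\PP_{\lambda_\xi}[w(C)<\rho]$. So this probability is at most $\alpha$ for some $\xi$ with $R(\lambda_\xi)\leq\rho$.

(c) The case $\delta_0=0$ follows from (a), so let $\delta_0>0$. Let $\QQ^0$ be the law obtained from independent labels equal to $\pm\delta_0$ with probability $\frac12$ each. By \eqref{eq:size}, all of these intensities have $\delta(\lambda_\xi)\leq\delta_0$.

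Take $c<1-\delta_0$ close to $1-\delta_0$, and put $\nu=(2\delta_0+c-1)^2$. Then $\nu<\gamma(c)$. Indeed, if $\delta_0<\frac12$, then $c>\frac12$ and $|2\delta_0+c-1|<1-c$. If $\delta_0=\frac12$, then $\nu=c^2<\frac12-c^2$.

Obtain $\QQ$ from $\QQ^0$ by changing the label $\delta_0$ to $\delta_0+c$ with probability $k^{\nu-1}$, independently for $k\geq k_1$. Lemma \ref{lem:two} applies with $c_1=-\delta_0$, $c_2=\delta_0+c$ and $y=1-\delta_0$, because $(c_1-y)^2=1$ and $(c_2-y)^2=\nu$. Hence $\QQ[w(C)<2\delta_0+c]\leq\alpha$. By lemma \ref{lem:hide} with $c_0=\delta_0$, the total variation distance between the data laws under $\QQ$ and $\QQ^0$ tends to zero as $k_1\to\infty$. So the same bound holds under $\QQ^0$. Letting $c\uparrow1-\delta_0$ gives $\QQ^0[w(C)<1+\delta_0]\leq\alpha$, and we select $\xi$ as in (b).
\end{proof}

\subsection{Proofs for section \ref{sec:testing}}
\subsubsection{Proof of Theorem \ref{thm:testing}}
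\begin{proof}
Under $H_0$, given the pooled arrival times, the $\varepsilon_n$ are independent fair signs. So $E_g$ is a nonnegative martingale starting at $1$, and hence an $e$-process.

\emph{Growth and sufficiency.} Suppose that $I(\infty)=\infty$ and $\theta(\lambda)>0$. Since $\Delta$ is continuous, it eventually has one sign, which by symmetry we take to be positive. Fix a rational $u\in(0,\theta(\lambda))$. Let $T_n$ be the $n$th arrival time, with $T_0=0$, and let $\Sigma_m=\sum_{n\leq m}g_n^2$. Monotonicity of $g'$ gives $\Sigma_m=I(m)+O(1)$. Almost surely $V(T_n)/n\to1$ and $N(t)/V(t)\to1$. Both $g$ and $I$ are concave, nondecreasing and zero at the origin, so $g(V(T_n))\sim g(n)$ and $\Sigma_{N(t)}\sim I(V(t))$. In particular $\Delta(T_n)\geq ug(n)$ for all large $n$. Since $g_n$ is nonincreasing, summation by parts gives
\[
\sum_{n\leq m}g_n\{\Delta(T_n)-\Delta(T_{n-1})\}=\sum_{n<m}(g_n-g_{n+1})\Delta(T_n)+g_m\Delta(T_m)\geq u\Sigma_m-O(1).
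\]
The variables $Y_n=\varepsilon_n-\{\Delta(T_n)-\Delta(T_{n-1})\}$ are the increments of the martingale $S-\Delta$ between arrivals, and $\EE Y_n^2=\EE[V(T_n)-V(T_{n-1})]=1$. Since $\sum_ng_n^2/\Sigma_n^2<\infty$, martingale convergence and Kronecker's lemma give $\sum_{n\leq m}g_nY_n=o(\Sigma_m)$ almost surely. As $g_n\to0$,
\[
\sum_{n\leq m}\log(1+[ug_n]\varepsilon_n)=u\sum_{n\leq m}g_n\varepsilon_n-\Big(\frac{u^2}2+o(1)\Big)\Sigma_m\geq\Big(\frac{u^2}2-o(1)\Big)\Sigma_m.
\]
This product has a fixed positive weight in \eqref{eq:eprocess}. Letting $u\uparrow\theta(\lambda)$ proves \eqref{eq:growth}. Rejecting when $E_g>\alpha^{-1}$ therefore has level $\alpha$ and power one.

\emph{Optimality.} For $\theta\in(0,\infty)$, let $\eta(t)=\min(\theta g'(t),\frac12)$. Let $\PP_1$ have intensities $\lambda^B=(1+\eta)/2$ and $\lambda^A=(1-\eta)/2$, and let $\PP_0$ have $\lambda^A=\lambda^B=\frac12$. Then $V(t)=t$, and the likelihood ratio is $\mathcal L(t)=\prod_{n\leq N(t)}(1+\eta(T_n)\varepsilon_n)$.

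If $I(\infty)=\infty$, then $g\geq2I$ is unbounded and $\Delta=\theta g+O(1)$, so $\theta(\lambda)=\theta$. Under $\PP_1$, the process $\log\mathcal L(t)$ has independent increments, mean $(\theta^2/2+o(1))I(t)$ and variance $O(I(t))$. The martingale strong law gives $\log\mathcal L(t)/I(t)\to\theta^2/2$ almost surely. For any $e$-process $E$ and bounded stopping time $\tau$, we have $\EE_1[E(\tau)/\mathcal L(\tau)]=\EE_0E(\tau)\leq1$. So $\sup_tE(t)/\mathcal L(t)$ is finite $\PP_1$-almost surely, which gives the upper bound.

\emph{Necessity.} If $I(\infty)<\infty$, use the same pair with $\theta=1$, so that $\Delta=g(V)$. Campbell's formula gives
\[
\EE_1\mathcal L(t)^{-2}=\EE_0\mathcal L(t)^{-1}=\exp\int_0^t\frac{\eta(s)^2}{1-\eta(s)^2}\,ds\leq K:=e^{4I(\infty)/3}.
\]
Let $\tau$ be the rejection time of a level-$\alpha$ test. By Cauchy--Schwarz, $1-\alpha\leq\PP_0[\tau>t]\leq\sqrt{K\,\PP_1[\tau>t]}$ for all $t$. Hence $\PP_1[\tau=\infty]\geq(1-\alpha)^2/K>0$.
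\end{proof}

\end{document}
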